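# Quantitative Statistical Robustness and Concentration of Symmetric Estimators: A Lower Bound and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Xu and Ma call an estimator quantitatively robust if the Kantorovich distance between its laws under two data distributions is bounded by a function $h$ of their Fortet-Mourier distance. Their sufficient condition also makes the estimator concentrate. We determine when this is unavoidable, for real-valued permutation invariant estimators based on i.i.d. data in $\mathbb R^d$ that are robust over all laws with a finite $p$-th moment. For $h(t)=Lt$, we bound $L$ from below by the mean absolute deviation of the estimator divided by the average error of the empirical distribution. The constant is optimal. For bounded data the resulting rate $N^{-1/\max\{d,2\}}$ is exact when $d=1$, and exact up to a logarithm when $d\ge2$. For concave $h$, we prove that robustness forces concentration if and only if $h(t)=O(t^\alpha)$ as $t\to0$ for every $\alpha<1$. For such $h$, a subsequential converse of Hampel's theorem holds with no assumption of consistency.

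**Keywords.** Quantitative robustness, Fortet-Mourier metric, symmetric estimators, concentration, converse of Hampel's theorem.

## 1 Introduction

The risk of a financial position is usually computed from data whose distribution differs somewhat from the true one. One therefore wants the law of the risk estimator to react only mildly to the law of the data. Hampel [10] formalized this requirement as qualitative robustness. Cont et al. [5] brought it to risk measurement, and Krätschmer et al. [13] refined it to cover tail-dependent risk measures.

Following Guo and Xu [8], Wang, Xu and Ma [16] ask for an explicit estimate

$$\mathsf d_K\big(P^{\otimes N}\circ T_N^{-1},\,Q^{\otimes N}\circ T_N^{-1}\big)\le h\big(\mathsf d_{FM,p}(P,Q)\big),\tag{1.1}$$

where $T_N$ is the estimator and $h$ does not depend on the sample size $N$. They obtain $h(t)=Lt$ when $T_N$ satisfies a weighted Lipschitz condition with constant $L/N$ in each observation. Guo et al. [9] and Zhang et al. [17] give sufficient conditions in the same spirit for learning problems.

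This Lipschitz condition has a side effect: it makes $T_N$ concentrate around a constant. Inequality (1.1) only compares two laws and seems to say nothing about the spread of either. Indeed, the first observation satisfies it with $h(t)=t$. Likewise, the usual converses of Hampel's theorem take consistency as a hypothesis, see [13, Section 3.1]. Chakraborty et al. [3] and Iverson et al. [12] prove lower bounds relating stability to accuracy, but they measure the change of the estimate when the sample is edited, not the distance between two laws.

In this paper, we ask whether the theory of [16] can be extended to estimators that remain dispersed. We consider symmetric estimators, which include all plug-in estimators based on the empirical distribution, and require (1.1) for all laws with a finite $p$-th moment. There are three contributions, which to our knowledge are new.

First, we show that for $h(t)=Lt$ no such extension exists. Every symmetric estimator satisfies

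$$\mathbb E_P|T_N-\mathbb E_PT_N|\le \frac LN\sum_{n=1}^N\mathbb E\,\mathsf d_{FM,p}(P_n,P),$$

where $P_n$ is the empirical distribution (Theorem 4.1). For bounded data in dimension $d\geq3$, the right side is $O(N^{-1/d})$. We construct robust estimators attaining this rate up to a logarithm (Theorem 4.2), although the Lipschitz condition always gives $O(N^{-1/2})$.

Second, we find exactly how far $h$ must be relaxed before dispersed estimators appear. A concave $h$ forces concentration if and only if $h(t)=O(t^\alpha)$ near zero for all $\alpha<1$ (Theorem 4.4). Thus $t\log^{100}(1/t)$ forces concentration and $t^{0.99}$ does not. At laws with $k$ atoms, the critical Hölder exponent is $1-\Theta(1/k)$ (Theorem 4.3).

Third, for such nearly linear $h$, we show that a robust sequence that is bounded at the zero sample is consistent, along subsequences, for a functional with modulus $h$ (Corollary 4.1).

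Two limitations should be noted. A logarithmic gap remains in the rate for $d\ge2$. Also, our counterexamples are sequences of symmetric estimators, and we do not claim that they are generated by a single functional.

Section 2 states the problem. Section 3 relates robustness and dispersion to the effect of one observation. Section 4 contains the main results, and Section 5 applies them to risk measures. Two longer proofs are in the appendices.

## 2 Problem statement

Fix $d\ge1$ and $p\ge1$; the setting of [16] is $d=1$. Let $\mathscr P_p$ be the set of laws on $\mathbb R^d$ with a finite $p$-th moment. Put $c_p(x)=\max\{1,|x|\}^{p-1}$ and $c_p(x,y)=\max\{c_p(x),c_p(y)\}$. The Fortet-Mourier metric $\mathsf d_{FM,p}(P,Q)$ is the supremum of $|\int\psi\,dP-\int\psi\,dQ|$ over all $\psi$ with $|\psi(x)-\psi(y)|\le c_p(x,y)|x-y|$.

Let $D(x,y)$ be the infimum of $\int_\gamma c_p\,ds$ over polygonal paths $\gamma$ from $x$ to $y$. Then $|x-y|\le D(x,y)\le c_p(x,y)|x-y|$. Subdividing paths shows that the test functions above are exactly the functions that are 1-Lipschitz for $D$. By the Kantorovich-Rubinstein theorem,

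$$\mathsf d_{FM,p}(P,Q)=\min\{\mathbb E D(X,Y):X\sim P,\ Y\sim Q\}.\tag{2.1}$$

The space $\mathscr P_p$ is separable, and finitely supported laws are dense in it [15, Chapter 6]. For $d=1$, the metric equals $\int c_p(x)|F_P(x)-F_Q(x)|\,dx$.

The Kantorovich distance $\mathsf d_K$ between laws on $\mathbb R$ is the $L^1$ distance between their quantile functions. For integrable laws it is the case $d=p=1$ of (2.1).

A *symmetric estimator* is a Borel function $T:(\mathbb R^d)^N\to\mathbb R$ that is invariant under permutations of its $N$ arguments. We write $\mathbb E_P$ for expectation under $P^{\otimes N}$. A *modulus* is a continuous nondecreasing function $h:\mathbb R_+\to\mathbb R_+$ with $h(0)=0$.

**Definition 2.1 (Quantitative robustness [16]).** An estimator is *$h$-robust* if (1.1) holds for all $P,Q\in\mathscr P_p$. A sequence is $h$-robust if each member is. We denote by $L(T)\in[0,\infty]$ the least $L$ for which $T$ is robust with $h(t)=Lt$.

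Taking $Q=\delta_0$ shows that an $h$-robust estimator is integrable:

$$\mathbb E_P|T-T(0,\dots,0)|\le h(\mathsf d_{FM,p}(P,\delta_0)).\tag{2.2}$$

**Definition 2.2 (Concentration).** A sequence $\{T_N\}$ *concentrates at $P$* if there are constants $m_N$ such that $T_N-m_N\to0$ in probability under $P^{\otimes N}$.

The main theorem of [16] gives $L(T)\le L$ under the condition

$$|T(x)-T(y)|\le\frac LN\sum_{i=1}^Nc_p(x_i,y_i)|x_i-y_i|.\tag{2.3}$$

For $P$ supported in the unit ball, (2.3) and the Efron-Stein inequality [6] also give $\operatorname{Var}_P T\le2L^2/N$. Our problem is to find what remains of this when only (1.1) is assumed.

## 3 Sensitivity to a single observation

### 3.1 From laws to samples

We begin with a consequence of the classical polarization formula.

**Lemma 3.1.** *An $h$-robust symmetric estimator is continuous.*

**Proof.** For nonempty $S\subset\{1,\dots,N\}$, let $P_{x,S}=|S|^{-1}\sum_{i\in S}\delta_{x_i}$. Then $|S|^N\mathbb E_{P_{x,S}}T$ is the sum of $T(x_{i_1},\dots,x_{i_N})$ over all index tuples in $S^N$. Inclusion-exclusion retains only the tuples that use every index, so

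$$N!\,T(x)=\sum_{S\neq\emptyset}(-1)^{N-|S|}|S|^N\,\mathbb E_{P_{x,S}}T.$$

Each term is continuous in $x$ by (1.1). ∎

Under a finitely supported data distribution, the law of $T$ has finitely many atoms, which move when the data points move. Robustness controls the law, but it does not see two atoms exchanging places. The next lemma bounds the motion that can be hidden in this way.

**Lemma 3.2.** *Let $f_1,\dots,f_M:[0,1]\to\mathbb R$ be continuous, let $w_1,\dots,w_M\ge0$ sum to one, and put $\nu_s=\sum_aw_a\delta_{f_a(s)}$. Let $n\in\mathbb N$ and $\beta>0$ be such that $\mathsf d_K(\nu_s,\nu_t)\le\beta$ whenever $|s-t|\le1/n$. Then for every $\tau\in(0,1)$,*

$$\sum_{a:\,w_a\ge\tau}w_a|f_a(1)-f_a(0)|\le\frac{n\beta}{1-\tau}+\frac{20M^2\beta}{\tau^3}.$$

The proof is in Appendix A. The important feature is that the first term dominates as soon as $n$ exceeds a polynomial in $M$ and $1/\tau$, however irregular the paths are at finer scales. For linear moduli only the limit $n\to\infty$ is needed.

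**Proposition 3.1.** *Let $T$ be a symmetric estimator and $0<L<\infty$. Then $L(T)\le L$ if and only if*

$$\mathbb E|T(x,Z)-T(y,Z)|\le\frac LN D(x,y)\tag{3.1}$$

*for all $x,y\in\mathbb R^d$, all $R\in\mathscr P_p$ and $Z\sim R^{\otimes(N-1)}$.*

**Proof.** *Necessity.* Let $R$ be finitely supported. Compare $(1-\epsilon)R+\epsilon\delta_x$ with $(1-\epsilon)R+\epsilon\delta_y$, whose distance is $\epsilon D(x,y)$. For 1-Lipschitz $\psi$, the two expectations of $\psi(T)$ differ by

$$N\epsilon\,\mathbb E[\psi(T(x,Z))-\psi(T(y,Z))]+O(\epsilon^2).$$

Letting $\epsilon\to0$, we see that the laws of $T(x,Z)$ and $T(y,Z)$ are within $LD(x,y)/N$ in $\mathsf d_K$.

Take a polygonal path $\gamma$ from $x$ to $y$ with $\int_\gamma c_p\,ds=\ell>0$, parametrized so that $D(\gamma(s),\gamma(t))\le\ell|s-t|$. Apply Lemma 3.2 to the continuous functions $s\mapsto T(\gamma(s),z)$, with weights $\mathbb P(Z=z)$ and $\beta=L\ell/(Nn)$. Let $n\to\infty$, then $\tau\to0$, and take the infimum over $\gamma$. This gives (3.1). It extends to all $R$ by weak approximation, since the integrand is nonnegative and continuous.

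*Sufficiency.* Let $(X_i,Y_i)$ be independent optimal couplings in (2.1). Replace each $X_i$ by $Y_i$ at an independent uniform time in $[0,1]$. Given $(X_i,Y_i)$ and its switching time $s$, the other observations at that time are i.i.d. with law $(1-s)P+sQ$. By (3.1), each switch changes $T$ by at most $L\,\mathsf d_{FM,p}(P,Q)/N$ in absolute mean. Sum over the $N$ switches. ∎

### 3.2 From sensitivity to dispersion

Since (3.1) controls only a first moment, the Efron-Stein inequality does not apply. Summing (3.1) over the observations gives a bound that does not decay with $N$. Symmetry provides the missing cancellation.

**Lemma 3.3.** *Let $T$ be symmetric and $P^{\otimes N}$-integrable. Let $Z\sim P^{\otimes(N-1)}$, and let $P_n$ be the empirical distribution of $n$ further independent observations from $P$. Then*

$$\mathbb E_P|T-\mathbb E_PT|\le\sum_{n=1}^N\mathbb E\left|\int T(y,Z)\,(P_n-P)(dy)\right|.$$

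The proof telescopes a covariance, as in Chatterjee [4]. The idea of transferring the difference to the resampled variables comes from the inequality of Ivanisvili, van Handel and Volberg [11] on the discrete cube.

**Proof.** Let $X_1,\dots,X_N,Y_1,\dots,Y_N$ be i.i.d. with law $P$. Put $G=\operatorname{sign}(T-\mathbb E_PT)$, which is a symmetric function, and

$$G_n=G(Y_1,\dots,Y_n,X_{n+1},\dots,X_N),\qquad a_n=\mathbb E[T(X)G_n].$$

Then $a_0-a_N=\mathbb E_P|T-\mathbb E_PT|$.

Fix $n\geq1$ and let $Z=(X_i)_{i\ne n}$. Since $G_n$ does not involve $X_n$,

$$a_n=\mathbb E\Big[G_n\int T(y,Z)P(dy)\Big].$$

Exchanging $X_n$ and $Y_n$ gives $a_{n-1}=\mathbb E[G_nT(Y_n,Z)]$. Permuting $Y_1,\dots,Y_n$ changes neither $G_n$ nor $Z$, so

$$a_{n-1}=\mathbb E\Big[G_n\,\frac1n\sum_{j=1}^nT(Y_j,Z)\Big].$$

Subtract, use $|G_n|\le1$, and sum over $n$. ∎

## 4 Statistical robustness and concentration

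### 4.1 Linear moduli

For $P\in\mathscr P_p$, let

$$e_n(P)=\mathbb E\,\mathsf d_{FM,p}(P_n,P),\qquad \bar e_N(P)=\frac1N\sum_{n=1}^Ne_n(P).$$

Both tend to zero. This is clear for a finitely supported law $R$, and coupling the samples gives $e_n(P)\le e_n(R)+2\mathsf d_{FM,p}(P,R)$.

**Theorem 4.1.** *For every symmetric estimator $T$ with $L(T)<\infty$ and every $P\in\mathscr P_p$,*

$$\mathbb E_P|T-\mathbb E_PT|\le L(T)\,\bar e_N(P).\tag{4.1}$$

*For no $N$ can the right side be multiplied by a constant smaller than one.*

Thus the dispersion of $T$ at any one law bounds from below every constant that a robustness theorem could give for $T$. For $d=1$, bounding $\mathbb E|F_{P_n}(x)-F_P(x)|$ by the standard deviation yields

$$\mathbb E_P|T-\mathbb E_PT|\le\frac{2L(T)}{\sqrt N}\int c_p(x)\sqrt{F_P(x)(1-F_P(x))}\,dx.\tag{4.2}$$

**Proof.** Fix a realization of $P_n$, and integrate (3.1), with $R=P$, against an optimal coupling of $P_n$ and $P$. This gives

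$$\mathbb E_Z\left|\int T(y,Z)(P_n-P)(dy)\right|\le\frac{L(T)}N\,\mathsf d_{FM,p}(P_n,P).$$

Now (4.1) follows from Lemma 3.3.

For the last assertion, let $T$ be the mean of the first coordinates, so $L(T)\le1$. Let $P$ have mass $\epsilon\le1/N$ at the first unit vector and the rest at $0$. Then $e_n(P)=2\epsilon(1-\epsilon)^n$ for $n\le N$, and the left side of (4.1) equals $e_N(P)$. Finally, $e_N(P)/\bar e_N(P)\to1$ as $\epsilon\to0$. ∎

We next examine the rate. Let $\Phi_d(N)$ be the supremum of $\mathbb E_P|T-\mathbb E_PT|$ over symmetric $T$ with $L(T)\le1$ and laws $P$ on the closed unit ball of $\mathbb R^d$.

**Theorem 4.2.** *There are constants $c,C>0$, depending only on $d$, such that for $N\ge2$,*

$$\begin{aligned}
cN^{-1/2}&\le\Phi_1(N)\le CN^{-1/2},\\
cN^{-1/2}&\le\Phi_2(N)\le CN^{-1/2}\log N,\\
cN^{-1/d}/\log N&\le\Phi_d(N)\le CN^{-1/d}\qquad(d\ge3).
\end{aligned}$$

For $d\ge3$, robust estimators can therefore be polynomially more dispersed than estimators satisfying (2.3). The construction is modelled on the tribes function of Ben-Or and Linial [1], with patterns chosen to be rare under *every* i.i.d. law.

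**Proof.** On the unit ball, $D(x,y)=|x-y|$. By Fournier and Guillin [7, Theorem 1], $e_n(P)\le Cn^{-1/2}\log(1+n)$ for $d=2$ and $e_n(P)\le Cn^{-1/d}$ for $d\ge3$. Together with (4.1) and (4.2), this gives the upper bounds. The mean of the first coordinates gives $\Phi_d(N)\ge cN^{-1/2}$. It remains to prove the last lower bound for large $N$.

*Construction.* Choose $N$ disjoint open balls in the unit ball, with centres $a_j$ and radius $r=c_dN^{-1/d}$. Put $\phi_j(x)=(1-|x-a_j|/r)_+$. Since the balls are disjoint,

$$\sum_j|\phi_j(x)-\phi_j(y)|\le|x-y|/r.$$

Independently for each observation $x_i$, assign the label $j$ with probability $\phi_j(x_i)$, and no label with the remaining probability. Let $m=\lceil\log N\rceil$, and form $\lfloor N/m\rfloor$ disjoint blocks of $m$ labels. Let $W$ be the number of blocks in which every label is used exactly once. Define $T(x)$ as the expectation of $W$ over the labelling.

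*Robustness.* Add one observation with label $j$ to the $n=N-1$ observations $Z$. This changes $W$ by at most one. A change is possible only if $j$ lies in a block whose other $l=m-1$ labels are each used exactly once by $Z$. Call this event $E_j$.

Let $Z\sim R^{\otimes n}$ with $R$ arbitrary, and let $s$ be the probability that an observation receives one of these $l$ labels. By the arithmetic-geometric mean inequality and maximization over $s$,

$$\mathbb P(E_j)\le n^l(s/l)^l(1-s)^{n-l}\le(1-l/n)^{n-l}\le e^{2-m}\le e^2/N,$$

provided $l^2\le n$. Consequently,

$$\mathbb E|T(x,Z)-T(y,Z)|\le\sum_j|\phi_j(x)-\phi_j(y)|\,\mathbb P(E_j)\le\frac{e^2}{Nr}|x-y|.$$

Proposition 3.1 gives $L(T)\le e^2/r$.

*Dispersion.* Let $P$ be uniform on the centres. The labels are then determined by the data, so $T=W$. A given block is counted with probability

$$\frac{N(N-1)\cdots(N-m+1)}{N^m}\Big(1-\frac mN\Big)^{N-m}=(1+o(1))e^{-m}.$$

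Hence $1/(3m)\le\mathbb EW\le1/2$ for large $N$. As $W$ is a nonnegative integer,

$$\mathbb E|W-\mathbb EW|=2\,\mathbb P(W=0)\,\mathbb EW\ge\mathbb EW.$$

The estimator $rT/e^2$ shows that $\Phi_d(N)\ge r/(3e^2m)$. ∎

**Remark 4.1.** There is no analogous bound for any moment of order $q>1$, even when $d=1$. Use a single block containing all $N$ labels. Under $P$, the estimator is Bernoulli with parameter $\pi_N=N!/N^N$, while $\mathbb P(E_j)\le n!/n^n\le e\pi_N$ under every $R$. Thus $rT/(eN\pi_N)$ has robustness constant at most one. Its $q$-th absolute central moment is at least $\pi_N^{1-q}\big(r(1-\pi_N)/(eN)\big)^q$, which grows exponentially.

### 4.2 General moduli

When $h$ is not linear, we cannot differentiate as in Proposition 3.1. However, under a law with $k$ atoms a symmetric estimator takes only polynomially many values, so Lemma 3.2 still applies effectively.

**Proposition 4.1.** *Let $h(t)=O(t^\alpha)$ as $t\to0$, where $0<\alpha\le1$, and let $R$ be supported on at most $k$ points. There is a constant $C$, independent of $N\geq2$, such that every $h$-robust symmetric estimator with values in an interval of length one satisfies*

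$$\mathbb E_R|T-\mathbb E_RT|\le CN^{-1/2+(5k+4)(1-\alpha)}.$$

**Proof.** Write $R=\sum_{j=1}^kq_j\delta_{a_j}$. Fix $x,y\in\{a_1,\dots,a_k\}$ and let $\gamma(s)=x+s(y-x)$. Give the $N$ observations independent types: type $0$ with probability $1/N$, and type $j\geq1$ with probability $(1-1/N)q_j$. Place the observations of type $j$ at $a_j$ and those of type $0$ at $\gamma(s)$. Let $f(s)$ be the resulting value of $T$.

The path $f$ is continuous by Lemma 3.1. It depends only on the type counts, which take at most $M=(N+1)^k$ values. The observations are i.i.d. with law $(1-1/N)R+N^{-1}\delta_{\gamma(s)}$. Hence the laws of $f(s)$ and $f(t)$ are within $C(|s-t|/N)^\alpha$ in $\mathsf d_K$.

Apply Lemma 3.2 with

$$\tau=\frac1{NM},\qquad n=N^3M^5=\frac{M^2}{\tau^3},\qquad\beta=C(nN)^{-\alpha}.$$

The count vectors of probability below $\tau$ have total probability at most $1/N$, and $|f(1)-f(0)|\le1$. Therefore

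$$\mathbb E|f(1)-f(0)|\le22n\beta+1/N\le C'N^{-1+(5k+4)(1-\alpha)}=:\eta.$$

With probability $(1-1/N)^{N-1}\ge1/e$, exactly one observation has type $0$. Given this, the others are i.i.d. with law $R$. Thus $\mathbb E|T(x,Z)-T(y,Z)|\le e\eta$ for $Z\sim R^{\otimes(N-1)}$.

In Lemma 3.3 we may replace $T(y,Z)$ by $T(y,Z)-T(a_1,Z)$. This gives

$$\mathbb E_R|T-\mathbb E_RT|\le e\eta\sum_{i=1}^N\sum_{j=1}^k\mathbb E|R_i(\{a_j\})-q_j|\le e\eta\sum_{i=1}^N\sqrt{k/i}\le2e\eta\sqrt{kN}.\qquad∎$$

In the opposite direction, a symmetric estimator can extract an almost uniform random number from the sample, while keeping its law almost Lipschitz in the data distribution.

**Proposition 4.2.** *For every even $k\ge2$, there are symmetric estimators $T_N$ with values in $[0,1]$, a law $P^*$ supported on $k$ points, and a constant $C_k$ with the following properties.*

*(i) For all $N$ and $P,Q\in\mathscr P_p$, with $t=\mathsf d_{FM,p}(P,Q)$,*

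$$\mathsf d_K\big(P^{\otimes N}\circ T_N^{-1},Q^{\otimes N}\circ T_N^{-1}\big)\le C_k\min\{Nt,\ t+N^{-k/16},\ 1\}.\tag{4.3}$$

*(ii) Under $P^*$, the law of $T_N$ converges to the uniform law on $[0,1]$.*

The construction is in Appendix B. The two propositions locate the critical exponent.

**Theorem 4.3.** *Let $k\ge2$.*

*(i) Suppose $h(t)=O(t^\alpha)$ as $t\to0$, with $1-\frac1{10k+8}<\alpha\le1$. Then every $h$-robust sequence of symmetric estimators concentrates at every law supported on at most $k$ points.*

*(ii) Suppose $k$ is even and $0<\alpha\le1-\frac{16}{k+16}$. Then some sequence of symmetric estimators is robust with $h(t)=Ct^\alpha$ and fails to concentrate at a law supported on $k$ points.*

**Proof.** Part (i). Let $R$ be such a law and $m_N$ a median of $T_N$ under $R$. Let $\bar T_N$ be $T_N-m_N$ clipped to $[-1/2,1/2]$. Clipping is 1-Lipschitz, so $\bar T_N$ is $h$-robust. Since $0$ is a median of $\bar T_N$, Proposition 4.1 gives

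$$\mathbb E_R|\bar T_N|\le\mathbb E_R|\bar T_N-\mathbb E_R\bar T_N|\to0.$$

Part (ii). Put $K=k/16$, so that $\alpha\le K/(K+1)$. For $0<t\le1$, use the first term of (4.3) if $N\le t^{-1/(K+1)}$, and the second otherwise. Either gives the bound $2C_kt^{K/(K+1)}\le2C_kt^\alpha$. For $t>1$, use the third term. ∎

We can now state the main result.

**Theorem 4.4.** *For a concave modulus $h$, the following are equivalent.*

*(a) Every $h$-robust sequence of symmetric estimators concentrates at every $P\in\mathscr P_p$.*

*(b) For every $\alpha\in(0,1)$, $h(t)=O(t^\alpha)$ as $t\to0$.*

*The implication from (b) to (a) holds without concavity.*

**Proof.** Assume (b) and fix $P$. Define $\bar T_N$ as above, using medians under $P$. For every finitely supported $R$,

$$\mathbb E_P|\bar T_N|\le\mathbb E_P|\bar T_N-\mathbb E_R\bar T_N|\le\mathbb E_R|\bar T_N-\mathbb E_R\bar T_N|+h(\mathsf d_{FM,p}(P,R)).$$

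The first term on the right tends to zero by Proposition 4.1, applied with $\alpha$ close enough to one. The second can be made arbitrarily small by the choice of $R$. This proves (a).

Suppose (b) fails. Then there are $\alpha\in(0,1)$ and $1>t_j\downarrow0$ with $h(t_j)\ge t_j^\alpha$. Choose an even $k$ with $K=k/16\ge\alpha/(1-\alpha)$, and put $N_j=\lceil t_j^{\alpha-1}\rceil$. Then $N_j\le2h(t_j)/t_j$ and $N_j^{-K}\le h(t_j)$. Since $h$ is nondecreasing and $h(t)/t$ is nonincreasing,

$$\begin{aligned}
N_jt&\le2h(t)&&\text{for }t\le t_j,\\
t+N_j^{-K}&\le(1+1/h(1))\,h(t)&&\text{for }t_j\le t\le1,\\
1&\le h(t)/h(1)&&\text{for }t\ge1.
\end{aligned}$$

By (4.3), there is $c>0$ such that all the estimators $cT_{N_j}$ from Proposition 4.2 are $h$-robust. Use the zero estimator at the other sample sizes. The resulting sequence does not concentrate at $P^*$. ∎

**Corollary 4.1.** *Let $h$ satisfy (b). Let $\{T_N\}$ be an $h$-robust sequence of symmetric estimators with $\sup_N|T_N(0,\dots,0)|<\infty$. Then every subsequence has a further subsequence along which $T_N\to\varrho^*(P)$ in probability for every $P\in\mathscr P_p$, where $\varrho^*$ is a functional satisfying*

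$$|\varrho^*(P)-\varrho^*(Q)|\le h(\mathsf d_{FM,p}(P,Q)).$$

**Proof.** Let $m_N(P)$ be a median of $T_N$ under $P$. It is bounded in $N$ by (2.2), and we have shown that $T_N-m_N(P)\to0$ in probability. Coupling the two laws in (1.1) optimally therefore gives

$$\limsup_N|m_N(P)-m_N(Q)|\le h(\mathsf d_{FM,p}(P,Q)).$$

Choose a further subsequence along which the medians converge on a countable dense subset of $\mathscr P_p$. By the last display, they then converge everywhere, and the limit has modulus $h$. ∎

## 5 Application to risk measures

Let $d=1$. The plug-in estimator of any real-valued risk functional is symmetric, and its value at the zero sample does not depend on $N$. Corollary 4.1 thus applies whenever it is robust with a modulus satisfying (b). For other estimators, our results reduce consistency to correct centring.

**Proposition 5.1.** *Let $\varrho$ be the risk functional of a law invariant convex risk measure that is finite on $L^p$. Let $\{T_N\}$ be an $h$-robust sequence of symmetric estimators.*

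*(i) Suppose $h$ satisfies (b), and the medians of $T_N$ converge to $\varrho(R)$ under every finitely supported $R$. Then $T_N\to\varrho(P)$ in probability for every $P\in\mathscr P_p$.*

*(ii) If $h(t)=Lt$, then for all $P,Q\in\mathscr P_p$,*

$$\mathbb E_Q|T_N-\varrho(P)|\le|\mathbb E_PT_N-\varrho(P)|+L\,\bar e_N(P)+L\,\mathsf d_{FM,p}(P,Q).$$

**Proof.** Part (i). The functional $\varrho$ is continuous on $\mathscr P_p$ [13, Theorem 2.8]. Every limit $\varrho^*$ in Corollary 4.1 agrees with it on a dense set, and hence everywhere.

Part (ii). Apply (1.1) to the test function $|\cdot-\varrho(P)|$, and then use (4.1). ∎

**Example 5.1 (Weighted order statistics).** Let $T=\sum_j\sigma_jx_{(j)}$, where $x_{(1)}\le\dots\le x_{(N)}$, and put

$$b(u)=\sum_{j=1}^N|\sigma_j|\binom{N-1}{j-1}u^{j-1}(1-u)^{N-j}.$$

The slope of $x\mapsto T(x,z)$ is $\sigma_{1+\#\{i:z_i<x\}}$ almost everywhere. Hence the left side of (3.1) is at most $|x-y|\max_{[0,1]}b$. It equals $b(u)$ for $x=0$, $y=1$ and $R=u\delta_0+(1-u)\delta_1$. Thus $L(T)=N\max_{[0,1]}b$ for every $p$.

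For the empirical CVaR at level $\kappa\in(0,1)$, this gives $L(T)=\min\{N,1/(1-\kappa)\}$. The constant in [16, Example 5.2] is therefore exact once $N\ge1/(1-\kappa)$.

For the empirical VaR at level $1/2$ with $N$ odd, it gives $L(T)\sim\sqrt{2N/\pi}$, whereas (2.3) requires $L\geq N$. Inequality (4.2) at the uniform law on $\{0,1\}$ gives $L(T)\ge\sqrt N/2$. The lower bound thus has the correct order for this estimator as well.

## Appendix A. Proof of Lemma 3.2

We merge atoms that are close enough to exchange places, by a map that does not increase Kantorovich distances. The map is a step of the sticky particle dynamics of Brenier and Grenier [2], in the form given by Natile and Savaré [14].

For $g\in L^2(0,1)$, let $\Pi g$ be the right derivative of the greatest convex minorant of $u\mapsto\int_0^ug$. Then $\Pi$ is the orthogonal projection onto the nondecreasing functions, and it is nonexpansive in both the $L^1$ and the $L^\infty$ norm [14, Theorem 3.1].

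**Lemma A.1.** *Let $\lambda>0$. To each finitely supported law $\nu$ on $\mathbb R$ one can attach a nondecreasing function $G_\nu$ on its support such that:*

*(i) $|G_\nu(x)-x|\le\lambda$;*

*(ii) $\mathsf d_K(\nu\circ G_\nu^{-1},\nu'\circ G_{\nu'}^{-1})\le\mathsf d_K(\nu,\nu')$;*

*(iii) $G_\nu(x)=G_\nu(x')$ for atoms $x<x'$ with $x'-x<\frac\lambda2\nu([x,x'])$.*

**Proof.** Let $q$ be the quantile function of $\nu$. Put $g(u)=q(u)-\lambda u$ and $H(u)=\int_0^ug$. The function $H$ is concave on each interval where $q$ is constant. Its convex minorant is therefore affine on each such interval, and touches $H$ at every kink.

Define $G_\nu(x)$ as the value of $\Pi g$ on the interior of $\{q=x\}$. Then $\Pi g$ is the quantile function of $\nu\circ G_\nu^{-1}$. Since $\Pi q=q$, parts (i) and (ii) follow from nonexpansiveness.

For (iii), let $u_0=\nu((-\infty,x))$ and $u_1=\nu((-\infty,x'])$. If $G_\nu(x)<G_\nu(x')$, the minorant has a kink at some $v\in(u_0,u_1)$. It is convex, lies below $H$ and touches $H$ at $v$. Hence

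$$x-\lambda\frac{u_0+v}2\le\frac{H(v)-H(u_0)}{v-u_0}\le\frac{H(u_1)-H(v)}{u_1-v}\le x'-\lambda\frac{v+u_1}2.$$

Thus $x'-x\ge\lambda(u_1-u_0)/2$. ∎

**Proof of Lemma 3.2.** Discard indices of zero weight, and call $a$ *heavy* if $w_a\ge\tau$. Put

$$\epsilon=2M^2\beta/\tau^2,\qquad\lambda=5\epsilon/\tau.$$

Consider one step $[s,s']=[j/n,(j+1)/n]$.

*Step 1: little mass moves far.* Let $F$ be the support of $\nu_s$. The test function $\operatorname{dist}(\cdot,F)$ gives $w_a\operatorname{dist}(f_a(t),F)\le\beta$ for $t\in[s,s']$. By continuity, $f_a([s,s'])$ is an interval, and it lies in a set of length at most $2M\beta/w_a$. Hence

$$\sum_aw_a|f_a(s')-f_a(s)|\le2M^2\beta.$$

Call $a$ *fast* if $|f_a(s')-f_a(s)|>\epsilon$. The fast indices have total weight at most $\tau^2$. In particular, no heavy index is fast.

*Step 2: merging removes crossings.* Let $y_a=G_{\nu_s}(f_a(s))$ and $y'_a=G_{\nu_{s'}}(f_a(s'))$. Suppose that $a$ is heavy, $b$ is not fast, and $(y_a-y_b)(y'_a-y'_b)<0$. Then $f_a-f_b$ has opposite signs at $s$ and $s'$, so

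$$|f_a(s)-f_b(s)|\le2\epsilon<\lambda\tau/2.$$

Lemma A.1(iii) gives $y_a=y_b$, a contradiction. Therefore, for heavy $a$, the indices $b$ with $(y_a-y_b)(y'_a-y'_b)<0$ have total weight at most $\tau^2$.

*Step 3: comparison with the quantile coupling.* Regard $y$ and $y'$ as random variables under the weights $w$. For heavy $a$, let $(u,u')=(y_a,y'_a)$ and $m=\mathbb P(y=u,y'=u')\ge\tau$. The quantile coupling of the laws of $y$ and $y'$ gives the point $(u,u')$ mass at least

$$\min\{\mathbb P(y\le u),\mathbb P(y'\le u')\}-\max\{\mathbb P(y<u),\mathbb P(y'<u')\}.$$

This is the minimum of four differences. Two of them are $\mathbb P(y=u)$ and $\mathbb P(y'=u')$, each at least $m$. By Step 2,

$$\mathbb P(y\le u)-\mathbb P(y'<u')\ge m-\mathbb P(y>u,\,y'<u')\ge m-\tau^2\ge(1-\tau)m,$$

and the fourth is symmetric. Sum over the distinct points $(u,u')$ that arise from heavy indices. The quantile coupling is optimal, so Lemma A.1(ii) yields

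$$(1-\tau)\sum_{a\text{ heavy}}w_a|y'_a-y_a|\le\beta.$$

Finally, sum over the $n$ steps. By Lemma A.1(i), undoing the merging at times $0$ and $1$ costs at most $2\lambda=20M^2\beta/\tau^3$. ∎

## Appendix B. Proof of Proposition 4.2

It suffices to take $d=p=1$. In general, apply the estimators to the first coordinates, whose laws are within $\mathsf d_{FM,p}(P,Q)$ in $\mathsf d_K$. Below, $C$ depends only on $k$, and $\|u\|$ is the distance from $u$ to $\mathbb Z$.

*Step 1: the estimator.* Write $k=2r$. For $l=1,\dots,k$, let $I_l=[3l-1,3l+1]$ and $\phi_l(x)=(1-|x-3l|)_+$. For $\theta\in[0,1]^r$, to be chosen, take a 1-Lipschitz function $\omega$ equal to $0$ on $I_{2j-1}$ and to $\theta_j$ on $I_{2j}$, for each $j$. Define

$$S=\sum_{i=1}^N\omega(x_i),\qquad V=\min_l\frac1N\sum_{i=1}^N\phi_l(x_i),$$

$$A=\min\{1,(4kV-1)_+\},\qquad T_N=2A\|S\|.$$

The amplitude $A$ vanishes unless every interval contains many observations. We show that, when it does not vanish, $S$ is almost uniform modulo one and almost independent of $A$.

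*Step 2: a Fourier estimate.* Put $\varepsilon=\sqrt{4k/N}$. We claim that for all $P$, all $a\in[0,1)$ and all integers $v\ne0$,

$$\big|\mathbb E_P[\mathbf 1_{A>a}\,e^{2\pi ivS}]\big|\le\Gamma_v:=\prod_{j=1}^r\min\{1,\varepsilon/\|v\theta_j\|\}.\tag{B.1}$$

The event $\{A>a\}$ says that $\sum_i\phi_l(X_i)>b$ for all $l$, where $b=N(1+a)/(4k)\ge\varepsilon^{-2}$. We may assume that every $I_l$ has positive probability, since otherwise the event is null.

Condition on which observations lie in each pair $I_{2j-1}\cup I_{2j}$, and on the values of all observations outside these pairs. The pairs are then independent. Up to a factor of modulus one, the conditional expectation is a product over $j$ of sums

$$\Sigma_j=\sum_uB(u)\,g(u)\,\tilde g(n-u)\,e^{2\pi iv\theta_ju}.$$

Here $n$ is the number of observations in the pair, and $B$ is the binomial mass function of the number in $I_{2j}$. The factor $g(u)$ is the probability that the sum of $\phi_{2j}$ over $u$ independent draws from $P(\cdot\mid I_{2j})$ exceeds $b$. The factor $\tilde g$ is defined likewise for $I_{2j-1}$.

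Both $g$ and $\tilde g$ are nondecreasing, take values in $[0,1]$, and vanish at arguments at most $b$. Only $b<u<n-b$ therefore contributes. In this range, Stirling's bounds give

$$B(u)\le\sqrt{\frac n{2\pi u(n-u)}}\le(\pi b)^{-1/2}\le\varepsilon,$$

whatever the success probability. The restriction of $B$ to this range is unimodal, so its total variation on $\mathbb Z$ is at most $2\varepsilon$. After multiplication by the two monotone factors, the total variation is at most $4\varepsilon$.

Summation by parts and $|1-e^{2\pi iz}|\ge4\|z\|$ give $|\Sigma_j|\le\varepsilon/\|v\theta_j\|$. Also $|\Sigma_j|\le1$. This proves (B.1).

*Step 3: choice of $\theta$.* We have $\int_0^1\min\{1,\varepsilon^2/\|u\|^2\}\,du\le4\varepsilon$. The average of $\Gamma_v^2$ over $\theta\in[0,1]^r$ is therefore at most $(4\varepsilon)^r$. Fix $\theta$, depending only on $N$ and $k$, such that

$$\sum_{v\ne0}v^{-2}\Gamma_v^2\le\frac{\pi^2}3(4\varepsilon)^r.$$

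Let $f$ be 1-periodic and 2-Lipschitz, with mean zero. Its Fourier series converges absolutely, and $\sum_vv^2|\hat f(v)|^2\le\pi^{-2}$. By (B.1) and the Cauchy-Schwarz inequality,

$$\big|\mathbb E_P[\mathbf 1_{A>a}f(S)]\big|\le(4\varepsilon)^{r/2}\le CN^{-k/8}.\tag{B.2}$$

This holds trivially for $a=1$ too.

*Step 4: comparison with independent noise.* Let $U$ be uniform on $[0,1]$ and independent of the sample. For 1-Lipschitz $\psi$ and $a\in[0,1]$, put

$$f_a(u)=\psi(2a\|u\|)-\mathbb E\psi(aU).$$

Each $f_a$ satisfies the assumptions of (B.2), and $|f_a-f_{a'}|\le2|a-a'|$. Moreover, $f_0=0$ and

$$\mathbb E\psi(T_N)-\mathbb E\psi(AU)=\mathbb Ef_A(S).$$

Round $A$ up to a multiple of $1/J$, where $J=\lceil N^{k/16}\rceil$. By (B.2),

$$|\mathbb Ef_A(S)|\le\frac2J+\sum_{i=1}^J\Big|\mathbb E\big[(\mathbf 1_{A>(i-1)/J}-\mathbf 1_{A>i/J})f_{i/J}(S)\big]\Big|\le CN^{-k/16}.$$

Thus, under every $P$, the laws of $T_N$ and $AU$ are within $CN^{-k/16}$ in $\mathsf d_K$.

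*Step 5: conclusion.* Let $t=\mathsf d_K(P,Q)$, and couple the two samples by independent optimal couplings. Then

$$\mathbb E|A(X)-A(Y)|\le4kt,\qquad\mathbb E|T_N(X)-T_N(Y)|\le(4k+2N)t.$$

The second inequality gives the term $Nt$ in (4.3). The first, combined with Step 4 under both $P$ and $Q$, gives the term $t+N^{-k/16}$. The term $1$ holds because $0\le T_N\le1$. This proves (i).

For (ii), let $P^*$ be uniform on $\{3,6,\dots,3k\}$. Then $V\to1/k$ and $A\to1$ in probability. By Step 4, $T_N$ converges in law to $U$. ∎
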